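# Portfolio Optimization with Equal Transaction Cost Brackets: The Best–Hlouskova Algorithm Has Worst Case Θ(K^(n−2)) for Fixed n ≥ 5 and General Concave Utility

Claude

*Autonomous unpublished manuscript*

**Abstract** Best and Hlouskova optimize a portfolio of $n$ assets, whose convex transaction costs have $K$ brackets on each side of a target, by solving a sequence of smooth $n$-dimensional subproblems. After each one, they release the asset with the smallest multiplier. They prove that the sequence is finite if the iterates are nondegenerate. Under the same assumption, we determine the order of its worst-case length over all twice differentiable concave utility functions, for fixed $n$ and growing $K$. For arbitrary brackets it is $\Theta(K^n)$. If all brackets have one common width and $n\ge5$, it is $\Theta(K^{n-2})$. The lower bound holds for every choice of cost functions on these brackets, and the upper bound allows arbitrary linear constraints. The growth is caused by the choice of the smallest multiplier: a different choice among the negative multipliers needs only $O(K)$ subproblems for fixed $n$.

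**Keywords** Convex programming · Portfolio optimization · Variable transaction costs · Active set methods · Worst-case complexity

## 1 Introduction

The cost of trading an asset is often modeled by a schedule of brackets, each with its own cost function. More brackets give a more accurate model, so it is useful to know how much computation they add.

Reference [1] treats $K$ brackets on each side of a target. Its algorithm confines every asset to one bracket or one breakpoint, solves the resulting smooth problem, and releases the asset with the smallest multiplier. The termination proof shows that none of the $(4K+1)^n$ possible subproblems is repeated. It leaves open how many of them can occur.

Earlier lower bounds for active set methods concern growth in the dimension. They begin with the simplex method [2]. In [3], an exponential example is given for Wolfe's method, and [4] extends this to many insertion rules and to nonnegative least squares. Reference [5] covers all pivot rules, but for maximizing a convex function. These results do not determine the dependence on $K$.

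There is reason to expect that dependence to be mild when the brackets are equal. The algorithm is then a steepest descent method on a cubic grid, and the assets cannot be rescaled separately to mislead it. Euclidean steepest descent curves of convex functions have length at most a constant, depending on $n$, times their diameter [6]. This suggests $O(K)$ subproblems. The contribution of this paper is to show that, for $n\ge5$, equal brackets save exactly two powers of $K$, from $K^n$ to $K^{n-2}$.

We write $x'$ for the transpose of $x$, $\|x\|$ for its Euclidean norm, and $e_i$ for a coordinate vector. The vectors $\pm e_i$ are called *directions*. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $n$ unless stated otherwise.

Asset $i$ has breakpoints $\xi_{1i}<\dots<\xi_{2K+1,i}$, the middle one being its target $\hat x_i$. A *bracket* is the closed interval between consecutive breakpoints. In $n$-dimensional form, the problem of [1] is

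$$\min\Big\{F(x)=f(x)+\sum_{i=1}^n c_i(x_i)\ \Big|\ Ax\le b,\ \xi_1\le x\le\xi_{2K+1}\Big\},\tag{1}$$

where $-f$ is the expected utility and $c_i$ is the transaction cost of asset $i$.

Section 2 derives the conditions satisfied by the iterates. Section 3 constructs the examples, and Sect. 4 proves the matching upper bound for equal brackets. Section 5 gives a rule that is linear in $K$, and Sect. 6 states what remains open.

## 2 Optimality Conditions for the Subproblems

An asset is *free* at $x$ if $x_i$ is not a breakpoint. The *pattern* of $x$ lists, for each asset, either the breakpoint at which it lies or the word "free". The hypotheses of [1, Assumption 2.1 and Theorem 3.1] imply the following.

**Assumption 2.1**

(i) $f$ is convex and twice differentiable.

(ii) Each $c_i$ is convex, and its restriction to each bracket is twice differentiable.

(iii) At every iterate, the active rows of $A$, restricted to the free assets, are linearly independent.

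We restate the algorithm of [1] in this notation.

**Algorithm**

**Step 0.** Take a feasible $x^0$. Let the box $B_0$ fix the assets with $x_i^0=\hat x_i$ and confine each other asset to a bracket containing $x_i^0$. Set $j=1$.

**Step 1.** Minimize $F$ over $\{x\in B_{j-1}\mid Ax\le b\}$. Let $x^j$ be a solution and $u^j$ the multiplier vector for $Ax\le b$.

**Step 2.** For every asset $i$ at a breakpoint and every $d=\pm e_i$ pointing into a bracket, compute the multiplier
$$\pi(d)=(\nabla f(x^j)+A'u^j)'d+(\text{one-sided derivative of }c_i\text{ along }d).$$
Stop if none is negative. Otherwise let $d^j$ have the smallest multiplier. Let $B_j$ confine the free assets to their brackets, *release* the asset of $d^j$ into the bracket entered by $d^j$, and fix all other assets. Increase $j$ and return to Step 1.

We denote the number of subproblems by $N$. Put $c_i=+\infty$ outside the range of asset $i$, and let $g_i^j$ be the element of $(\nabla f(x^j)+A'u^j)_i+\partial c_i(x_i^j)$ nearest to zero. Then $\pi(d)<0$ if and only if $(g^j)'d<0$, and in that case the two numbers are equal.

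**Lemma 2.1** *Let Assumption 2.1 hold, and let Step 2 choose any negative multiplier. Then:*

(i) *$g_i^j=0$ if asset $i$ is free at $x^j$;*

(ii) *$(g^{j+1})'(y-x^{j+1})\ge0$ for all $y\in B_j$;*

(iii) *$(g^j)'(y-x^j)<0$ for every feasible $y$ with $F(y)<F(x^j)$, and every later iterate is such a point;*

(iv) *no two iterates have the same pattern, so $N\le(2K+2)^n$.*

*Proof* Parts (i) and (ii) follow, one coordinate at a time, from the KKT conditions of the subproblem. For feasible $y$, convexity and complementary slackness give
$$F(y)-F(x^j)\ge(g^j-A'u^j)'(y-x^j)\ge(g^j)'(y-x^j).$$

The point $x^j$ is feasible for the next subproblem. Suppose it were optimal, with multiplier vector $\tilde u$. Then $A'\tilde u$ and $A'u^j$ would agree on the free assets, so $\tilde u=u^j$ by Assumption 2.1(iii). This would give $\pi(d^j)\ge0$, a contradiction. Hence $F$ decreases strictly, which proves (iii).

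If a later iterate $x^l$ had the pattern of $x^j$, then (i) would give $(g^j)'(x^l-x^j)=0$, contrary to (iii). □

## 3 Detailed Formulation of the Examples

We first reduce the construction to geometry. Building a utility function from consistently ordered half-spaces is an idea of Afriat [7]. Convex functions with prescribed level sets are used to defeat descent methods in [8].

**Lemma 3.1** *Let $x^1=\hat x,x^2,\dots,x^T$ have no free assets, and let $x^{j+1}$ be obtained from $x^j$ by crossing one bracket in the direction $d^j$. Suppose that vectors $\gamma^1,\dots,\gamma^T$ satisfy, for all $j<T$:*

(a) *$(\gamma^j)'(x^l-x^j)<0$ for all $l>j$;*

(b) *$(\gamma^{j+1})'d^j\le0$;*

(c) *$d^j$ is the unique minimizer of $(\gamma^j)'d$ among the directions pointing from $x^j$ into a bracket.*

*Then, for any costs satisfying Assumption 2.1(ii), there is a strongly convex, twice continuously differentiable $f$ for which the algorithm, started at $\hat x$ without constraints $Ax\le b$, has $x^1,\dots,x^T$ as its first iterates.*

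*Proof* Subtracting a small positive multiple of $d^j$ from $\gamma^{j+1}$ makes (b) strict and preserves (a) and (c). Choose $\delta>0$ so that all left-hand sides in (a) are at most $-\delta$, and put
$$f(x)=\tfrac12\|x\|^2+\sum_{j=1}^T\lambda_j\max\{0,\ \delta+(\gamma^j)'(x-x^j)\}^3,\qquad\lambda_j>0.\tag{2}$$
The terms with index below $j$ have zero gradient at $x^j$. The multipliers there are therefore $3\delta^2\lambda_j(\gamma^j)'d$ plus quantities independent of $\lambda_1,\dots,\lambda_j$.

Choose $\lambda_T,\lambda_{T-1},\dots,\lambda_1$ in this order, each sufficiently large. By (a) and (c), the smallest multiplier at $x^j$ is negative and belongs to $d^j$ alone. The next subproblem is over the segment $[x^j,x^{j+1}]$. By the strict form of (b), its objective is still decreasing at the far end, so $x^{j+1}$ is its unique solution. □

The function (2) is a variance term plus an expected cubic shortfall over $T$ scenarios. Without constraints $Ax\le b$, every feasible point is nondegenerate in the sense of [1].

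If the assets may have different bracket widths, a reflected counter of the kind used in [2] is enough.

**Theorem 3.1** *For all $n$ and $K$, some instance satisfying Assumption 2.1 has $N\ge((2K+1)^n+1)/2$. Thus the worst case for arbitrary brackets is $\Theta(K^n)$.*

*Proof* Let $Q=2K+1$, and give the brackets of asset $i$ the width $(2Q)^i$. Start at $\hat x$ with signs $\alpha_i=1$. Repeatedly take the first asset $i$ that can move in the direction $\alpha_ie_i$, move it across one bracket, and reverse $\alpha_1,\dots,\alpha_{i-1}$. This visits $1+K(1+Q+\dots+Q^{n-1})=(Q^n+1)/2$ points.

At each point put $\gamma_i=-2^{-i}\alpha_i$, with the current signs. Conditions (b) and (c) are immediate. For (a), let $k$ be the highest asset moved before a given later point. Its sign has not changed in between, so $\gamma'x$ has fallen by at least $Q^k-2K\sum_{i<k}Q^i>0$. Now apply Lemmas 3.1 and 2.1(iv). □

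**Definition 3.1** *The brackets are equal if all $2Kn$ of them have the same width.*

Translation and a common change of scale do not affect the algorithm. For equal brackets we therefore take $\hat x=0$ and breakpoints $-K,\dots,K$.

The preceding example now fails. Condition (a) gives the slow digits of the counter the largest weights, so they would be released first. Our remedy is to let the digits push one another. Whenever a digit is due to move, some linear form involving it will be at its maximum over the rest of the path. A large multiple of that form can be added to $\gamma^j$ without violating (a).

**Lemma 3.2** *Let $n\ge5$ and let $L\ge1$ be an integer. There is a path $z^0=0,\dots,z^M$ in $\mathbb Z^{n-1}\cap[-nL,nL]^{n-1}$, with $M\ge L^{n-2}$, whose steps $d^j=z^{j+1}-z^j$ are directions, and there are linear forms $h_j,w_j$ for $j<M$ such that:*

(i) *$h_j(z^l)<h_j(z^j)$ and $w_j(z^l)<w_j(z^j)$ for all $l>j$;*

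(ii) *$h_j(d^{j-1})\le0$ if $j\ge1$;*

(iii) *$d^j$ is the unique minimizer of $w_j$ among all directions.*

*Proof* Let $m=n-3\ge2$, and name the $n-1$ coordinates $p,q,r,s,y_3,\dots,y_m$. With $y_k=0$ for $k>m$, define
$$y_1=\frac{p+q}2,\qquad y_2=\frac s2,\qquad H=r-s,\qquad\varphi_k=y_k-y_{k+2}\quad(1\le k\le m).$$
A *move of level $k$* with sign $\alpha=\pm1$ is defined as follows.

- Level 1 is the single step that changes $p+q$ by $\alpha$ and keeps $p-q\in\{0,1\}$.
- Level 2 consists of two steps: $e_r$ then $e_s$ if $\alpha=1$, and $-e_s$ then $-e_r$ if $\alpha=-1$. At the point between them, called a *midpoint*, $H$ is temporarily larger by one.
- Level $k\ge3$ is the step $\alpha e_{y_k}$.

The path has layers $\tau=0,\dots,L-1$. In layer $\tau$ we use the limits $L_1=3L-2\tau$ and $L_k=L$ for $k\ge2$. For $\sigma,\omega\in\{-1,0,1\}$, define the following procedure.

**SWEEP$(k,\sigma,\omega)$**

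**Step 0.** The sign of the call is $\alpha=1$ if $\varphi_k\le\sigma L_k$, and $\alpha=-1$ otherwise.

**Step 1.** If $k=1$, make moves of level 1 and sign $\alpha$ until $\varphi_1=\sigma L_1$, and return.

**Step 2.** While $\varphi_k\ne\sigma L_k$, choose $\beta=\pm1$ with $\beta\varphi_{k-1}\le0$, call SWEEP$(k-1,\beta,\alpha)$, and make a move of level $k$ and sign $\alpha$.

**Step 3.** Call SWEEP$(k-1,\omega,0)$ and return.

Each layer is one call SWEEP$(m,\sigma,0)$, where $\sigma=\pm1$ and $\sigma\varphi_m\le0$. Consecutive layers are joined by the step $e_r$. Thus in layer $\tau$ we have $H=\tau+1$ at midpoints and $H=\tau$ elsewhere.

*Range and length.* A call ends with $\varphi_k=\sigma L_k$ and, if $k\ge2$, with $\varphi_{k-1}=\omega L_{k-1}$. Consequently,
$$\varphi_1=\beta L_1\ \text{ throughout a move of level 2, for some }\beta=\pm1,\tag{3}$$
$$\varphi_{k-2}=\alpha L_{k-2}\ \text{ just before a move of level }k\ge3\text{ and sign }\alpha.\tag{4}$$
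A move of level $k$ takes $\varphi_k$ toward its goal without passing it. For $k\ge3$ it also takes $\varphi_{k-2}$ one unit inward from its limit. It changes no other $\varphi_i$. Every layer ends with $\varphi_1=0$, so lowering $L_1$ between layers does no harm. Hence
$$|\varphi_k|\le L_k\quad\text{at every point of the path.}\tag{5}$$
It follows that $|y_k|\le mL/2$ for $k\ge2$ and $|y_1|\le3L+mL/2$. Since $0\le H\le L$, all coordinates lie in $[-nL,nL]$.

A call with $\sigma=\pm1$ that starts with $\sigma\varphi_k\le0$ makes at least $L$ moves of its level. For $k\ge2$, each is preceded by a call of the same kind at level $k-1$. Every layer therefore has at least $L^m$ steps, and $M\ge L^{m+1}=L^{n-2}$.

*Forms measuring progress.* Fix $z^j$. Unless it is a midpoint, it lies in exactly one call of each level. A midpoint lies in one call of each level $k\ge2$. Let $\alpha_k$ be the signs of these calls, with $\alpha_1=1$ at a midpoint. For a large constant $W$, put
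$$\Gamma=W\alpha_1(p+q)+W^2\alpha_2(r+s)+\sum_{k=3}^mW^k\alpha_ky_k,\qquad\Lambda=W^{m+1}H+\Gamma.$$

Consider a later point of the same layer, and let $k$ be the lowest level at which one call contains both points. Between them there is no step of higher level. There is at least one step of level $k$, and all such steps have sign $\alpha_k$. Since the coordinates are bounded, for large $W$ we obtain:

(P1) $\Gamma$ is larger at every later point of the same layer than at $z^j$.

(P2) If $z^j$ is not a midpoint, then $\Lambda$ is larger at every later point.

(P3) If $z^j$ is a midpoint, then $\Lambda$ is larger at every later midpoint.

Indeed, in (P2) and (P3), either $H$ has increased, or $H$ is unchanged and (P1) applies. Below, $\varepsilon>0$ is sufficiently small.

*The forms $h_j$.* Suppose that $j=0$ or that the preceding step is not of level 2. Take $h_j=-\Lambda$. Then (i) is (P2). If the preceding step has level $k$, its sign is $\alpha_k$, so it increased $\Lambda$. A step joining two layers also increases $\Lambda$. This gives (ii).

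If the preceding step is either half of a move of level 2, take $h_j=\beta\varphi_1-\varepsilon\Gamma$, with $\beta$ as in (3). By (5), $\beta\varphi_1$ never again exceeds its present value. It can equal this value only in the present layer, because $L_1$ decreases. Hence (P1) gives (i). Also $h_j(d^{j-1})=-\varepsilon W^2<0$.

*The forms $w_j$.* If $d^j=e_r$ joins two layers, then $H$ is larger at all later points, and $w_j=-H-\varepsilon r$ satisfies (i) and (iii).

Otherwise $d^j$ belongs to a move of some level $k$, with sign $\alpha=\alpha_k$. Take $w_j=\psi-\varepsilon\Lambda$, with $\psi$ from Table 1. In each row, $d^j$ minimizes $\psi$ among the directions, and at most one other direction $\bar d$ does so.

**Table 1** The form that selects the next step

| Step | $\psi$ | $d^j-\bar d$ |
|---|---|---|
| Level 1, $p=q$ | $q-p$ | $\alpha(e_p+e_q)$ |
| Level 1, $p=q+1$ | $p-q$ | $\alpha(e_p+e_q)$ |
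| Level 2, first half | $-H$ | $\alpha(e_r+e_s)$ |
| Level 2, second half | $\beta\varphi_1+2H$ | $\alpha(e_r+e_s)$ |
| Level $k=3,4$ | $\alpha\varphi_{k-2}$ | no tie |
| Level $k\ge5$ | $\alpha\varphi_{k-2}$ | $\alpha(e_{y_k}+e_{y_{k-2}})$ |

In the rows with a tie, $\Lambda(d^j-\bar d)$ equals $2W$, $2W^2$ or $W^k\pm W^{k-2}$. It is positive, which proves (iii).

In every row but the fourth, $z^j$ is not a midpoint and $\psi$ never again exceeds $\psi(z^j)$. This follows from $p-q\in\{0,1\}$, from $H\ge\tau$, or from (4) and (5). Thus (P2) gives (i).

In the fourth row, $\psi(z^j)=3L+2$ by (3). By (5), $\psi\le3L+2$ at the midpoints of all layers, and $\psi\le3L$ at all other points. Thus (P3) gives (i). □

One further asset, oscillating between two breakpoints, allows us to use $h_j$ and $w_j$ in turn.

**Theorem 3.2** *Let $K\ge n\ge5$, let the brackets be equal, and let the costs be any functions satisfying Assumption 2.1(ii). There is a strongly convex, twice continuously differentiable $f$ for which the algorithm, started at $\hat x$ without constraints $Ax\le b$, solves more than $2\lfloor K/n\rfloor^{n-2}$ subproblems.*

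*Proof* Apply Lemma 3.2 with $L=\lfloor K/n\rfloor$. Let $\kappa_j=j\bmod2$, and consider the $2M+1$ portfolios
$$(z^0,\kappa_0),\ (z^0,\kappa_1),\ (z^1,\kappa_1),\ (z^1,\kappa_2),\ \dots,\ (z^M,\kappa_M).$$
Identify forms with their coefficient vectors, and scale $h_j$ so that $\|h_j\|_\infty<1$. For $j<M$, take
$$\gamma=(h_j,\ \kappa_j-\kappa_{j+1})\ \text{ at }(z^j,\kappa_j),\qquad\gamma=(w_j,\ 0)\ \text{ at }(z^j,\kappa_{j+1}).$$
At the last point, take the negative of the last step.

Condition (a) of Lemma 3.1 follows from Lemma 3.2(i), since $(\kappa_j-\kappa_{j+1})(\kappa-\kappa_j)$ is zero for $\kappa=\kappa_j$ and negative for $\kappa=\kappa_{j+1}$. Condition (b) follows from Lemma 3.2(ii) and the zero last component of $(w_j,0)$. Condition (c) follows from $\|h_j\|_\infty<1$, from Lemma 3.2(iii), and from $w_j(d^j)<0$. □

At the price of one more asset, the complexity of $f$ can be moved into the constraints.

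**Corollary 3.1** *Let $K\ge n\ge6$, with equal brackets and costs as in Theorem 3.2. There are a mean-variance utility with identity covariance matrix, constraints $Ax\le b$, and a starting point for which the algorithm produces more than $2\lfloor K/n\rfloor^{n-3}$ nondegenerate iterates.*

*Proof* Take the example for $n-1$ assets, with $\gamma^j$ and $\delta$ as in the proof of Lemma 3.1. Put $\ell_j(x)=\lambda_j(\delta+(\gamma^j)'(x-x^j))$. Choose the $\lambda_j>0$ backward so that $\ell_j$ is the unique largest of these functions at $x^j$. Rescale them together so that every $\lambda_j\delta<1$.

Add an asset $x_n$ and the constraints $\ell_j(x_1,\dots,x_{n-1})\le x_n$. Let $f(x)=Cx_n+\frac12\|x\|^2$, and start at $(x^1,\lambda_1\delta)$. At $(x^j,\lambda_j\delta)$, only the $j$th constraint is active and asset $n$ is free, so the point is nondegenerate. Up to terms bounded independently of $C$, that constraint has multiplier $C$, and $\pi(d)=C\lambda_j(\gamma^j)'d$. For large $C$, conditions (a) and (c) select $d^j$. The strict form of (b) gives the KKT conditions at the next point, which is the unique solution of its subproblem. □

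## 4 Upper Bound for Equal Brackets

In this section $n\ge2$, Assumption 2.1 holds, and the breakpoints are $-K,\dots,K$. The constraints, the starting point and the resolution of ties are arbitrary. For $j<N$, we rescale $g^j$ by a positive factor. Since Step 2 chooses the smallest multiplier, we can arrange that
$$\|g^j\|_\infty=1,\qquad(g^j)'d^j=-1.\tag{6}$$

**Definition 4.1** *A window consists of five iterates $x^j,\dots,x^{j+4}$ with $j+4<N$. Its depth is the maximum of $(g^t)'(x^l-x^t)$ over $j\le l<t\le j+4$.*

A deep window removes a substantial piece from the convex hull of the remaining iterates. The next lemma shows that any other window confines those iterates in two dimensions. This is the source of the exponent $n-2$.

**Lemma 4.1** *There is $\eta\in(0,1)$, depending only on $n$, such that every window of depth at most $\eta$ has a two-dimensional subspace $\Pi$ with*
$$\max_{j\le t\le j+4}(g^t)'v\ge\eta\|v\|\quad\text{for all }v\in\Pi.\tag{7}$$

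*Proof* Suppose not, and take counterexamples for a sequence $\eta\to0$. Index each window by $t=0,\dots,4$, and translate it by an integer vector so that its first point lies in $[0,1]^n$. Along a subsequence, the directions $d^t$, the boxes $B_t$ and the sets $\Phi_t$ of free assets are constant, and $x^t$ and $g^t$ converge.

We use the same symbols for the limits. They satisfy (6) and Lemma 2.1(ii), their depth is at most zero, and $g^t$ vanishes on $\Phi_t$. It suffices to find a plane on which $\max_t(g^t)'v>0$ for all $v\ne0$. By compactness of its unit circle, that plane would satisfy (7) for all late members of the subsequence.

Let $\Delta^t=x^{t+1}-x^t$. Lemma 2.1(ii), applied to one coordinate at a time, gives $g_i^{t+1}\Delta_i^t\le0$. The depth condition gives $(g^{t+1})'\Delta^t\ge0$. Hence
$$g_i^{t+1}\Delta_i^t=0\quad\text{for all }i.\tag{8}$$
Before the limit is taken, the released asset moves by a positive amount, by Lemma 2.1(i) and (iii). So it either belongs to $\Phi_{t+1}$ or crosses its whole bracket. In both cases,
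$$(g^{t+1})'d^t=0.\tag{9}$$
By (6) and (9), consecutive vectors $g^t,g^{t+1}$ are linearly independent.

Suppose that three of the five vectors $g^t$ are independent. Choose $v^1,v^2$ on which these three take the values $(1,0,-1)$ and $(0,1,-1)$. At a nonzero point of the span of $v^1,v^2$, the three values sum to zero and are not all zero. This span is the required plane.

Otherwise all five vectors lie in a plane $\Pi$, and any two consecutive ones span it. We claim that
$$(g^{t+2})'d^t\ge0,\qquad t=0,1,2.\tag{10}$$
Let $\mu=(d^t)'\Delta^t\ge0$. The vector $\Delta^t-\mu d^t$ is supported on $\Phi_t$, so it is orthogonal to $g^t$. By (8) and (9), it is orthogonal to $g^{t+1}$, and therefore also to $g^{t+2}$. Using (8) once more and then the depth condition,
$$\mu(g^{t+2})'d^t=(g^{t+2})'\Delta^t=(g^{t+2})'(x^{t+2}-x^t)\ge0.$$
This proves (10) if $\mu>0$.

If $\mu=0$, the asset $i$ of $d^t$ belongs to $\Phi_{t+1}$, so $B_{t+1}$ allows it the whole bracket entered by $d^t$. Suppose that $(g^{t+2})'d^t<0$. Then (8) gives $x_i^{t+2}=x_i^{t+1}=x_i^t$. Hence $x^{t+2}+d^t\in B_{t+1}$, contrary to Lemma 2.1(ii). This proves (10).

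Write $g^{t+2}=-a_tg^t+b_tg^{t+1}$. Multiplying by $d^t$ and using (6), (9) and (10) gives $0\le a_t\le1$. Independence excludes $a_t=0$. Multiplying by $d^{t+1}$ gives $b_t=-a_t(g^t)'d^{t+1}$, so $|b_t|\le a_t$.

Now let $v\in\Pi$ satisfy $s_t:=-(g^t)'v\ge0$ for all five $t$. Then $0\le s_{t+2}\le a_t(s_{t+1}-s_t)$. Since $0<a_t\le1$, it follows that
$$s_t+s_{t+2}\le s_{t+1},\qquad t=0,1,2.$$
The first two inequalities add up to $s_0+s_3\le0$, and the last two to $s_1+s_4\le0$. Thus $s_0=s_1=0$, and $v=0$. So $\Pi$ is the required plane. □

We count the deep windows by measuring distances from a net on a surrounding sphere, a device due to Dudley [9].

**Lemma 4.2** *There are $O(K^{(n+1)/2})$ windows of depth greater than $\eta$.*

*Proof* Put $R=\sqrt n\,K$ and $\rho=\eta/\sqrt n$. All iterates have norm at most $R$. On the sphere of radius $3R$, take a set $\mathcal N$ of $O(K^{(n-1)/2})$ points such that every point of the sphere is within $\sqrt{\rho R}$ of $\mathcal N$. Let
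$$C_j=\operatorname{conv}\{x^l\mid l\ge j\},\qquad\Psi_j=\sum_{o\in\mathcal N}\operatorname{dist}(o,C_j).$$
The sequence $\Psi_j$ is nonnegative, nondecreasing, and at most $4R|\mathcal N|$.

Let the window beginning at $j$ have depth greater than $\eta$, attained at $l<t$. The set $C_{j+4}$ lies in the half-space $(g^t)'(y-x^t)\le0$. So its point $\bar x$ nearest to $x^l$ satisfies $\|x^l-\bar x\|\ge\rho$.

Let $\nu$ be the unit vector from $\bar x$ toward $x^l$. Continue this ray to the sphere, and take $o\in\mathcal N$ within $\sqrt{\rho R}\le R$ of the point reached. The component $a=\nu'(o-x^l)$ is at least $R$, and the component of $o-x^l$ orthogonal to $\nu$ has norm at most $\sqrt{\rho R}$. Therefore
$$\operatorname{dist}(o,C_j)\le\sqrt{a^2+\rho R}\le a+\rho/2,\qquad\operatorname{dist}(o,C_{j+4})\ge\nu'(o-\bar x)\ge a+\rho.$$
Hence $\Psi_{j+4}-\Psi_j\ge\rho/2$. These differences sum over all windows to at most $16R|\mathcal N|$, and the bound follows. □

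**Theorem 4.1** *Let Assumption 2.1 hold and let the brackets be equal. For fixed $n\ge2$, the algorithm solves $O(K^{n-2}+K^{(n+1)/2})$ subproblems. For fixed $n\ge5$, its worst case is $\Theta(K^{n-2})$.*

*Proof* By Lemma 4.2, it remains to count the windows of depth at most $\eta$. The set of planes in $\mathbb R^n$ is compact, and $\|g^t\|\le\sqrt n$. After replacing $\eta$ by $\eta/2$ in (7), we may therefore take $\Pi$ from a finite family depending only on $n$.

For each such $\Pi$, divide $\Pi^\perp$ into unit cubes. Classify a window by its plane and by the cube containing the projection of its first iterate. There are $O(K^{n-2})$ classes.

Let the earliest window of a class begin at $j$, and let another begin at $l\ge j+5$. Write $x^l-x^j=v+v^\perp$, where $v\in\Pi$, $v^\perp\in\Pi^\perp$ and $\|v^\perp\|\le\sqrt n$. An iteration changes each coordinate by at most one. So Lemma 2.1(iii) gives, for $j\le t\le j+4$,
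$$(g^t)'v<(g^t)'(x^t-x^j)-(g^t)'v^\perp\le5n.$$
Thus $\|v\|\le10n/\eta$, and $x^l$ lies within a distance $O(1)$ of $x^j$. Only $O(1)$ patterns occur in that region. By Lemma 2.1(iv), each class has $O(1)$ windows.

This proves the upper bound. For $n\ge5$ we have $(n+1)/2\le n-2$, and Theorem 3.2 supplies the matching lower bound. □

## 5 A Rule That Is Linear in K

We now keep the subproblems and change only the choice among the negative multipliers. The brackets are arbitrary. The rule uses nested bisection, as in multidimensional search [10].

Let $P$ be the set of $y$ satisfying $(g^j)'(y-x^j)<0$ for all iterates so far. It is convex, it shrinks over time, and it contains every feasible point better than the current iterate. A *grid box* is a product of intervals whose ends are breakpoints, with single points allowed. The length of a side is its number of brackets.

The following procedure makes $P$ disjoint from a grid box $B$. We apply it to the whole range of holdings, and stop as soon as no multiplier is negative.

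**CLEAR$(B)$**

**Step 1.** Suppose all sides of $B$ have length at most one. Call $e_i$ admissible if $x_i$ is below the upper end of the $i$th side, and $-e_i$ admissible if $x_i$ is above its lower end. While some admissible direction has a negative multiplier, release the first such direction and solve the subproblem. Then return.

**Step 2.** Otherwise split a longest side at a middle breakpoint, and apply CLEAR to the common face of the two halves. The convex set $P\cap B$ now lies in one half, which can be identified by linear programming. Apply CLEAR to that half and return.

When Step 1 returns, the current vector $g$ satisfies $g_i(y_i-x_i)\ge0$ for all $i$ and all $y\in B$. Thus $P\cap B$ is empty, as required.

**Theorem 5.1** *Under Assumption 2.1, this rule solves (1) with $O(K)$ subproblems for fixed $n$.*

*Proof* Once $P$ misses the whole range, the current iterate is optimal. By the strict descent in Lemma 2.1, no multiplier is then negative.

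Let $D(x,B)$ be the total number of brackets separating the assets from the corresponding sides of $B$, with a partly crossed bracket counted in full. During Step 1, no asset's contribution to $D$ increases. While $D$ is constant, each asset has at most three possible entries in the pattern. By Lemma 2.1(iv), an execution of Step 1 that lowers $D$ by $\Delta$ solves at most $3^n(\Delta+1)$ subproblems.

Initially $D\le2nK$. The transitions between successive executions of Step 1 correspond one-to-one to the executions of Step 2. If the side split there has length $\ell$, the transition raises $D$ by at most $n\ell$. Consequently,
$$N\le1+3^n\Big(1+2nK+\sum(n\ell+1)\Big),$$
where the sum runs over the executions of Step 2.

Let $S(k,t)$ be the largest value of $\sum\ell$ for a box with at most $k$ sides of positive length, each of length at most $2^t$. After at most $k$ successive halvings, all sides have length at most $2^{t-1}$. Hence
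$$S(k,t)\le k\big(2^t+S(k-1,t)\big)+S(k,t-1),\qquad S(0,t)=S(k,0)=0.$$
Induction gives $S(k,t)\le\theta_k2^t$, where $\theta_0=0$ and $\theta_k=2k(1+\theta_{k-1})$. Taking $2K\le2^t<4K$ completes the proof. □

**Remark 5.1** The order in $K$ is optimal for rules that release one asset at a time. If such a rule starts at $\hat x$ and the solution is $\xi_{2K+1}$, it must open $nK$ brackets, one per subproblem. The constant in Theorem 5.1 grows rapidly with $n$, and we make no claim of practical efficiency.

## 6 Conclusions

We have made the finite termination theorem of [1] quantitative. For a fixed number $n$ of assets, general concave utility and nondegenerate iterates, the worst case is $\Theta(K^n)$ subproblems. For equal brackets and $n\ge5$, it is $\Theta(K^{n-2})$. No sharper analysis under these hypotheses can lower either exponent, whereas another release rule lowers it to one.

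Our examples depend on $K$ and use one scenario or one constraint for each iterate. They do not bound the work from below superpolynomially in the length of the input. For equal brackets, the exact order remains open for $n\le4$. For mean-variance utility with arbitrary linear constraints and $n\ge6$, Corollary 3.1 and Theorem 4.1 place the exponent between $n-3$ and $n-2$.
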